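\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,algorithm}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}
\title{How File Sizes and Budget Headroom Limit History-Aware Cache Placement: Nearly Tight Asymptotic Regret Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An edge server with a storage capacity and a time-averaged storage budget must learn file popularities from its hits and its offline logs. Gao \textit{et al.} proposed the scheme CPHBL for this task and bounded the learning part of its cumulative regret by $O(\sqrt{T\ln T})$. We ask how small the regret on a fixed instance can be as $T\to\infty$. There are $F$ files of integer sizes at most $L$, demands may be correlated across files, and the optimum is non-degenerate with gap $\Delta$. The answer depends on a number $\ell\ge1$, which is essentially $L$ minus the headroom between capacity and budget. For $\ell\ge2$, $F\ge2\ell$ and $\Delta\le1/4$, we construct an instance that forces regret $\Omega(L^2(F+\ell^2)\ln T/\Delta)$ on every consistent scheme that keeps its budget on each sample path. A new scheme attains this bound for every capacity, up to a factor $\ln^2(2\ell)$ on the term $\ell^2$. In the same range, the worst-case regret drops from logarithmic to bounded at $(1+O(1/L))L^2\ell^2\ln T/(2\Delta^2)$ offline observations per file. Finally, when the budget equals the capacity and the library is large, CPHBL can be worse than optimal by a factor $\Omega(L)$.
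\end{abstract}

\section{Introduction}

In a Fog-assisted IoT system, an edge fog server (EFS) stores part of a file library and earns a reward for each byte that it serves. Gao \textit{et al.} \cite{gao} studied a model in which the cached files must fit a capacity $M$ in every time slot and a budget $b$ on average. Popularities are learned from the requests for cached files and from an offline history. Their scheme CPHBL gives each file an upper confidence bound, prices storage with a virtual queue, and solves a knapsack problem in each slot. Without history, the learning term in their bound on the cumulative regret has order $\sqrt{M\sum_fL_f\cdot T\ln T}$, where $L_f$ is the size of file $f$.

The model contains the classical multi-armed bandit, so the order $\sqrt T$ cannot be improved uniformly over demand laws. On a fixed instance, however, one expects logarithmic regret, and three questions arise. The first concerns the capacity. Requests for related files may be strongly correlated, and in general semi-bandits correlation multiplies the regret by the number of items played \cite{kveton}. Must a large cache pay this factor? The second is whether the headroom $M-b$ between the two constraints makes learning easier. The third is how much history removes the need to explore.

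We answer these questions asymptotically in $T$, in the worst case over non-degenerate (\emph{regular}) instances with a given gap $\Delta$. With integer sizes and $L=\max_fL_f$, all three answers involve the \emph{exchange length}
\begin{equation}\label{eq:ell}
\ell\triangleq\max\{1,\;L-\lceil M-b\rceil\}.
\end{equation}
Our results are the following.

\begin{itemize}
\item[$\diamond$] \textbf{Regret Lower Bound:} For $\ell\ge2$, $F\ge2\ell$ files and $\Delta\le1/4$, we give an instance on which the coefficient of $\ln T$ is $\Omega(L^2(F+\ell^2)/\Delta)$. This holds for all consistent schemes that keep the budget on every sample path.

\item[$\diamond$] \textbf{Nearly Matching Scheme:} One scheme achieves the coefficient $O(L^2(F+\ell^2\ln^2(2\ell))/\Delta)$ on every regular instance, and never overspends by more than $M$ in total. Thus correlation costs an \emph{additive} term, which does not grow with the capacity or the library. One file's worth of headroom makes this term negligible.

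\item[$\diamond$] \textbf{Threshold for Offline History:} In the range of the lower bound, we find the amount of history that guarantees bounded regret, within a factor $1+O(1/L)$. Half of that amount does not change the order of the lower bound.

\item[$\diamond$] \textbf{Suboptimality of CPHBL:} On our instance with $b=M$ and $F\ge3L$, the coefficient of CPHBL is $\Omega(FL^3/\Delta)$ for every value of its parameter $V$. For large libraries this is $\Omega(L)$ times the optimum.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} fixes the model. Section \ref{sec:alg} develops the scheme, Section \ref{sec:analysis} states the three theorems, and Section \ref{sec:conclusion} lists what remains open. The appendices contain the proofs.

\section{Related Work}\label{sec:related}

The closest results come from bandit learning and from knapsack algorithms.

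\textbf{Bandit Learning for Placement:}
Blasco and G\"und\"uz \cite{blasco} cast caching with unequal sizes as a combinatorial semi-bandit. If at most $m$ files fit together, the analysis of Kveton \textit{et al.} \cite{kveton} gives the coefficient $O(L^2Fm/\Delta)$. They proved it tight for a family of paths with perfectly correlated edges, and our construction borrows this use of correlated groups. Better bounds hold for independent items \cite{combes} or in terms of covariances \cite{degenne,perrault,zhou}. Up to logarithms, the coefficient in \cite{perrault,zhou} is $\sum_f\max_{x\ni f}\sum_{f'\in x}(\Sigma_{ff'})^+/g(x)$, where $\Sigma$ is the reward covariance and $g(x)>0$ is the gap of action $x$. On our instance this has order $L^2F\ell/\Delta$. Optimal coefficients are known for multiple plays with equal sizes \cite{anantharam}, and for a budget in expectation with no capacity \cite{luedtke}. Neither setting has an integral knapsack constraint.

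\textbf{Bandit Learning with History:}
Shivaswamy and Joachims \cite{shivaswamy} showed that a logarithmic amount of history gives bounded regret in multi-armed bandits. Cheung and Lyu \cite{cheung} proved tight bounds there. Combinatorial extensions appear in \cite{cheung,hybrid}, for general action sets and without a budget.

\textbf{Proximity Bounds for Knapsack:}
Exchange arguments show that an optimal knapsack solution is close to the greedy one \cite{eisenbrand}. Refinements through additive combinatorics \cite{chen} led to running time $\tilde O(F+L^2)$ \cite{bringmann,jin}. Our Lemma \ref{lem:short} adapts the classical prefix-sum argument, and Lemma \ref{lem:few} follows the style of \cite{chen,bringmann}, including the extraction of blocks with divisible sums. Exchanges were used for pure exploration in \cite{cpe}.

\textbf{What Is New Here:}
The cited proximity bounds concern one optimal solution. A learner must control all nearly optimal solutions together, and must test them without caching the same correlated group repeatedly. Lemmas \ref{lem:few} and \ref{lem:design} do this. We know of no earlier regret bound for knapsack constraints and arbitrary correlation in which $F$ and $\ell$ enter additively. Table \ref{tab} compares the coefficients.

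\begin{table}[!t]
\centering
\renewcommand{\arraystretch}{1.25}
\caption{Coefficient of $L^2\ln T/\Delta$ on the instance of Theorem \ref{thm:lower}, with $b=M$, $F\ge3L$ and no history}
\label{tab}
\begin{tabular}{|l|l|}
\hline
CombUCB1 bound \cite{kveton} & $O(FL)$\\ \hline
Covariance-adaptive bounds \cite{perrault,zhou} & $FL$, up to logarithms\\ \hline
CPHBL (Theorem \ref{thm:cphbl}) & $\Omega(FL)$\\ \hline
Our scheme (Theorem \ref{thm:upper}) & $O(F+L^2\ln^2L)$\\ \hline
Every admissible scheme (Theorem \ref{thm:lower}) & $\Omega(F+L^2)$\\ \hline
\end{tabular}
\end{table}

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Basic Model}

The problem of \cite{gao} decouples across EFSs, so we consider one EFS. There are $F\ge2$ files with integer sizes $1\le L_f\le M$, where $M$ is an integer. We set the unit storage cost to one and assume $0<b\le M$. Demands are divided by the number $K$ of users, so they lie in $[0,1]$. In the original units, our coefficients and history thresholds are multiplied by $K^2$.

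The demand vectors $(D_f(t))_f$ are i.i.d.\ over time, with an arbitrary joint law and mean $d=(d_f)_f$. For a set $A$ of files, let
\[
c(A)\triangleq\sum_{f\in A}L_f,\qquad r(A)\triangleq\sum_{f\in A}L_fd_f .
\]
A \emph{placement} is a set $x$ with $c(x)\le M$. In slot $t\in\{0,\dots,T-1\}$ the EFS picks a placement $X(t)$ and then sees $D_f(t)$ for $f\in X(t)$. A scheme may randomize and may depend on $T$.

The history is a log of further independent demand vectors with the same law. For file $f$, the first $H_f$ entries are visible. We write $H_{\min}$ and $H_{\max}$ for the least and greatest $H_f$. They may depend on $T$.

\subsection{Regret and Storage Cost}

As in \cite{gao}, the benchmark is the best mixture of placements:
\begin{equation}\label{eq:lp}
R^*\triangleq\max_{\pi}\big\{\E_{x\sim\pi}[r(x)]:\E_{x\sim\pi}[c(x)]\le b\big\}.
\end{equation}
The cumulative regret and the overspending are
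\begin{align*}
\Reg(T)&\triangleq TR^*-\textstyle\sum_{t<T}\E[r(X(t))],\\
S(t)&\triangleq\textstyle\sum_{\tau<t}\big(c(X(\tau))-b\big).
\end{align*}
The regret in \cite{gao} is $\Reg(T)/T$. We call a scheme \emph{admissible} if it meets two conditions for every demand law and every $\beta>0$. It is consistent, meaning $\Reg(T)\le o(T^\beta)$. It also keeps the budget, meaning that $S(T)$ has a deterministic upper bound $o(T^\beta)$. The second condition is vacuous if $b=M$. CPHBL meets it for fixed $V$, because it caches nothing while its queue exceeds $V$.

\subsection{Regular Instances}

For a storage price $\lambda\ge0$, put $v(A)\triangleq r(A)-\lambda c(A)$. The instance is \emph{regular} if one of the following holds.
\begin{enumerate}
\item For $\lambda=0$, exactly one placement $x^-=x^+$ maximizes $v$, and either $c(x^-)<b$ or $b=M$.
\item For some $\lambda>0$, exactly two placements $x^-,x^+$ maximize $v$, and $c(x^-)<b<c(x^+)$.
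\end{enumerate}
By duality, (\ref{eq:lp}) then has a unique solution, with support $\{x^-,x^+\}$, and $R^*=v(x^-)+\lambda b$. The \emph{gap} of a placement is $g(x)\triangleq v(x^-)-v(x)$, and $\Delta$ is the least positive gap. We have
\begin{equation}\label{eq:identity}
\Reg(T)=\sum_{t<T}\E[g(X(t))]-\lambda\,\E[S(T)].
\end{equation}

If $b=M$ or $b$ is not an integer, then almost every $d$ is regular. Indeed, outside finitely many hyperplanes the rewards $r(x)$ are distinct, and no three points $(c(x),r(x))$ lie on a non-vertical line.

\section{Algorithm Design}\label{sec:alg}

Our scheme guesses the optimum from a small sample and then verifies the guess. Verification accounts for the whole $\ln T$ term. We first identify what must be verified, and then show how to sample it.

\subsection{Irreducible Exchanges}

In this subsection and the next, fix arbitrary real file values $v_f$ and a placement $x$ with $c(x)\le b$. Write $v(A)=\sum_{f\in A}v_f$, and measure gaps from $x$. The slack $\sigma\triangleq M-c(x)$ satisfies $L-\sigma\le\ell$.

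An \emph{exchange} is a pair $(A,N)$ of sets, not both empty, with $A\cap x=\emptyset$, $N\subseteq x$, and \emph{net size} $c(A)-c(N)\le\sigma$. It leads to the placement $(x\setminus N)\cup A$, and its gap is $v(N)-v(A)$. It is \emph{irreducible} if it cannot be partitioned into two exchanges. Every exchange splits into irreducible ones, and their gaps add. Hence $x$ maximizes $v$ if no irreducible exchange has a negative gap. We call an irreducible exchange \emph{short} if $|A|=1$ and \emph{long} if $|A|\ge2$. We call a file \emph{large} if its size exceeds $\sigma$.

\begin{lemma}\label{lem:short}
Let $(A,N)$ be irreducible with $A\ne\emptyset$.
\begin{enumerate}
\item[(a)] If it is long, then all files of $A$ are large and $|A|\le L-\sigma$.
\item[(b)] We have $c(A)\le L\ell$ and $c(N)\le c(A)+L$.
\item[(c)] If it is long and $\sigma\ge L/2$, then $N$ has at least $|A|-1$ large files. Each of them is strictly bigger than every file of $A$.
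\end{enumerate}
\end{lemma}

For a family $\mathcal E$ of long exchanges, let $k_a$ be the greatest number of files of size $a$ added by a member of $\mathcal E$. Put $Z(\mathcal E)\triangleq\sum_aak_a$. For a family of short exchanges, put $Z(\mathcal E)\triangleq0$. One exchange alone can give $Z$ of order $L\ell$. The next lemma says that all nearly optimal exchanges together give little more.

\begin{lemma}\label{lem:few}
Suppose that every placement other than $x$ has gap at least $\Delta>0$, except possibly one of greater size that has gap zero. Let $\delta\ge\Delta$, and let $\mathcal E$ be a family of long exchanges with gaps at most $\delta$. Then
\[
Z(\mathcal E)\le L\ell\cdot\min\{\ell,\;768(1+\ln\ell)\,\delta/\Delta\}.
\]
\end{lemma}

\subsection{Shuffled Exploration}

Files of equal size can replace each other in a placement. We therefore draw an exchange and then redraw its added files within their size classes. This breaks up correlated groups. Only a core of total size $Z(\mathcal E)$ is left unshuffled.

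\begin{lemma}\label{lem:design}
Let $\mathcal E$ be a nonempty family of exchanges with gaps at most $\delta$, all short or all long. There is a random placement, determined by $x$, $v$ and $\mathcal E$, with expected gap at most $\delta$ and the following property. Caching it for one slot yields, for every $(A,N)\in\mathcal E$, a statistic $\xi_A$ such that under every demand law
\[
\E[\xi_A]=r(A),\qquad
\E[\xi_A^2]\le\Lambda(\mathcal E)\triangleq\sum_fL_f^2+2L\ell\,Z(\mathcal E).
\]
\end{lemma}

Appendix \ref{app:lemmas} proves the three lemmas.

\subsection{Integrated Algorithm Design}

Algorithm \ref{alg} describes CPSE (Cache Placement with Shuffled Exchanges). Its pattern of pilot, verification and fallback follows Lattimore and Szepesv\'ari \cite{lattimore}. To \emph{play} a placement means to cache it in the next slot $t$ with $S(t)\le0$, and to cache a filler until then. The filler is $\emptyset$ in Steps 1 and 4, and $\hat x^-$ otherwise. Hats mark quantities computed from the estimate $\hat d$. The scheme stops after $T$ slots.

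\begin{algorithm}[!t]
\caption{Cache Placement with Shuffled Exchanges}
\label{alg}
\small
Set $\epsilon=(\ln T)^{-1/8}$ and $n_1=\lceil\ln^2T\rceil$.
\begin{enumerate}
\item \textit{Pilot.} Play single files until each has at least $\sqrt{\ln T}$ observations, history included. Let $\hat d$ be the empirical means. If $\hat d$ is not regular, or $\hat\Delta<12M^2\epsilon$, or $0<\hat\lambda<4M\epsilon$, go to Step 4.
\item \textit{Cached files.} Play $\hat x^-$ and $\hat x^+$, $n_1$ times each. If the mean of these new observations of some file $f$ differs from $\hat d_f$ by more than $\epsilon$, go to Step 4. Otherwise, go to Step 5 if $H_{\min}>0$ and
\begin{equation}\label{eq:skip}
\hat\Delta\ge L\ell\sqrt{\ln T/(2H_{\min})}+6M^2\epsilon .
\end{equation}
\item \textit{Uncached files.} For $i\ge1$ let $\delta_i=2^i\hat\Delta$. The exchanges at $\hat x^-$ with estimated gap in $[\delta_i/2,\delta_i)$ give one short and one long family. For each nonempty family $\mathcal E$, play independent copies of the placement of Lemma \ref{lem:design}, in $\lceil8\ln T\rceil$ batches of size $\lceil1024\Lambda(\mathcal E)/\delta_i^2\rceil$. For each member, take the median of the batch averages of $\xi_A$. If every median is at most its $\hat r(A)+\delta_i/8$, go to Step 5.
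\item \textit{Fallback.} Play each single file $n_1$ times. Find a basic optimal solution of (\ref{eq:lp}) for the new means. Reset $\hat x^-,\hat x^+$ to its support, with $c(\hat x^-)\le c(\hat x^+)$.
\item \textit{Commit.} Play $\hat x^+$ repeatedly.
\end{enumerate}
\end{algorithm}

\section{Performance Analysis}\label{sec:analysis}

Throughout, the instance is fixed and $T\to\infty$.

\subsection{Regret Lower Bound}

\begin{theorem}\label{thm:lower}
Let $2\le\ell\le L$ and $F\ge2\ell$ be integers, and let $0<\Delta\le1/4$. Put
\[
h_0\triangleq\frac{(L-1)^2\ell^2}{2\Delta^2}-2 .
\]
There is a regular instance with these parameters on which the following holds. If $H_{\max}\le h\ln T$ for a constant $0\le h<h_0$, then every admissible scheme satisfies
\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\Big(1-\frac h{h_0}\Big)\frac{(L-1)^2(F+\ell^2)}{9\Delta}.
\]
\end{theorem}

Appendix \ref{app:lower} contains the construction and the proof.

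\textit{Remark 1:}
The optimum holds $\ell-1$ files of size $L$, and its close rivals hold $\ell$ files of size $L-1$. The smaller files form perfectly correlated groups. Each group must be observed about $h_0\ln T$ times, which gives the term $\ell^2$. One slot reveals at most $\ell$ groups, which gives the term $F$.

\subsection{Regret of CPHBL}

In our units, CPHBL \cite{gao} gives a file with $m$ observations (history included) and empirical mean $\bar d_f$ the index
\[
\tilde d_f(t)=\min\big\{1,\;\bar d_f+\sqrt{3\ln t/(2m)}\big\}.
\]
The index is $1$ if $m=0$ or $t=0$. CPHBL caches a placement that maximizes $\sum_{f\in x}L_f(V\tilde d_f(t)-Q(t))$, where $Q(t)$ is its virtual queue.

\begin{theorem}\label{thm:cphbl}
Take the instance of Theorem \ref{thm:lower} with $\ell=L$ (so $b=M$) and $F\ge3L$, and let $H_{\max}\le h_0\ln T$. For every $V>0$, which may depend on $T$, CPHBL satisfies
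\[
\liminf_{T\to\infty}\frac{\Reg(T)}{\ln T}\ge\frac{FL(L-1)^2}{8\Delta}.
\]
\end{theorem}

See Appendix \ref{app:cphbl} for the proof.

\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:upper}
CPSE always keeps $S(t)\le M$, and it has $\Reg(T)\le O(\ln^2T)$ on every instance. In particular, it is admissible. On every regular instance, with any amount of history,
\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\frac{\Reg(T)}{\ln T}\le\frac C\Delta\Big(\sum_fL_f^2+L^2\ell^2\ln^2(2\ell)\Big),
\end{equation}
where $C$ is a universal constant. If in addition $H_{\min}\ge h\ln T$ for a constant $h>h_1\triangleq L^2\ell^2/(2\Delta^2)$, then $\Reg(T)\le O(1)$.
\end{theorem}

Appendix \ref{app:upper} proves this theorem.

\textit{Remark 3-1:}
In the range of Theorem \ref{thm:lower}, with $h\le h_0/2$, the worst-case coefficient is $L^2(F+\ell^2)/\Delta$ up to a factor $O(\ln^2(2\ell))$. It is $\Theta(FL^2/\Delta)$ once $F\ge\ell^2\ln^2(2\ell)$. For such libraries, the coefficient in Theorem \ref{thm:cphbl} is $\Omega(L)$ times that of CPSE on the same instance.

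\textit{Remark 3-2:}
For a given gap, the capacity enters (\ref{eq:upper}) only through the headroom. If $M-b\ge L-1$, then $\ell=1$ and the bound is $O(\sum_fL_f^2/\Delta)$, whatever the correlations.

\textit{Remark 3-3:}
In the range of Theorem \ref{thm:lower} we have $h_1/h_0=1+O(1/L)$, which locates the threshold for history. CPSE does not need to know on which side of it the instance lies.

\section{Conclusion}\label{sec:conclusion}

For regular instances, we determined the worst-case logarithmic regret of the model of \cite{gao} up to a squared logarithm in one term. We also located the amount of history that removes this regret, and showed that CPHBL can lose a factor of order $L$. Three limitations remain. We do not know whether the factor $\ln^2(2\ell)$ is needed. For instances that are not regular, such as those whose optimum is one placement of size exactly $b<M$, we prove only $O(\ln^2T)$. Finally, CPSE enumerates exchanges and its lower-order terms depend on $M$, so we make no claim about its running time or about short horizons.

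\appendices

\section{Algorithm Development}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:short}}

No proper nonempty part of an irreducible exchange has net size in $[0,\sigma]$. Otherwise that part and its complement would both be exchanges. We use this rule repeatedly.

(a) Applied to single files of $A$, the rule shows that they are large. Order $A$ and $N$ arbitrarily. For $1\le i<|A|$, let $P_i$ consist of the first $i$ files of $A$ and the shortest prefix of $N$ that makes the net size $y_i$ at most $\sigma$. This prefix is nonempty, so its minimality gives $y_i>\sigma-L$. The rule gives $y_i<0$. The parts $P_i$ are nested, and the rule applied to $P_j\setminus P_i$ shows that the $y_i$ are distinct. Hence $|A|-1\le L-\sigma-1$.

(b) By (a), $|A|\le\ell$. If $c(N)>c(A)+L$, then splitting off one file of $N$ leaves a negative net size, which contradicts irreducibility.

(c) Put $y_0=0$. Adding the $i$-th file of $A$ to $y_{i-1}$ gives a positive number, since $(\sigma-L)+\sigma\ge0$. As $y_i<0$, step $i$ must extend the prefix of $N$. The last file of the extension takes the net size from above $\sigma$ to below $0$, so it is large. This gives $|A|-1$ large files. If a large file of $N$ were no bigger than a file of $A$, the pair would have net size in $[0,L-\sigma]\subseteq[0,\sigma]$, against the rule. \hfill\IEEEQED

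\subsection{Proof of Lemma \ref{lem:few}}

By Lemma \ref{lem:short}(a), at most $\ell$ sizes have $k_a>0$, and $k_a\le\ell$. Thus $Z\le L\ell^2$.

If the exceptional placement exists, it contains a file outside $x$. Lower the value of that file by $\Delta$. Now every exchange has gap at least $\Delta$, and the members of $\mathcal E$ have gap at most $\kappa\Delta$, where $\kappa\triangleq2\delta/\Delta$.

Fix an integer $k\ge1$ and a number $B\le L$. Let $\mathcal S$ be the set of sizes $a\in(B/2,B]$ with $k_a\ge k$, and let $G=|\mathcal S|$. We claim that
\begin{equation}\label{eq:claim}
Gk\le192\,\ell\kappa .
\end{equation}
Summing over $k\le\ell$ then gives $\sum_{a\in(B/2,B]}k_a\le192\ell\kappa(1+\ln\ell)$. Multiplying by $B$ and summing over $B=L,L/2,\dots$ proves the lemma. To prove (\ref{eq:claim}), assume $G\ge1$.

\textit{Case 1: $\sigma\ge L/2$.}
Put $j=\lceil(L-\sigma)/G\rceil$. Since $G\le L-\sigma$, we have $(j+1)G\le3\ell$. So we may assume $k\ge2(j+1)$.

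Files in $x$ have nonnegative values, since dropping one is an exchange. Let $\tau\ge0$ be the least value of a large file in $x$. Any swap of two large files is an exchange, so large files outside $x$ have values at most $\tau$. Call $|v_f-\tau|$ the \emph{penalty} of a large file. By Lemma \ref{lem:short}(c), the gap of a member of $\mathcal E$ is at least the total penalty of its large files minus $\tau$. That total is therefore at most $\tau+\kappa\Delta$.

Let $a=\min\mathcal S$. Some member of $\mathcal E$ adds at least $k$ files of size $a$, and we take the $j+1$ with least penalty. A member that adds $k$ files of size $\max\mathcal S$ removes at least $k-1$ large files of size at least $a+G$, and we take the $j$ with least penalty. The selected files have net size at most $a-jG\le\sigma$, so they form an exchange. Put
\[
\theta=\frac{j+1}{k}+\frac{j}{k-1}\le\frac{2(j+1)}k\le1 .
\]
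The gap of this exchange is at most $\theta(\tau+\kappa\Delta)-\tau\le\theta\kappa\Delta$, and it is at least $\Delta$. Hence $k\le2(j+1)\kappa$ and $Gk\le6\ell\kappa$.

\textit{Case 2: $\sigma<L/2$.}
Here $L<2\ell$, so it suffices to show $Gk\le96L\kappa$. We may assume $Gk\ge96L$. As $G\le B\le L$, this gives $k\ge96$ and $kB\ge96L$.

For each $a\in\mathcal S$, call the $\lfloor k/2\rfloor$ most valuable files of size $a$ outside $x$ \emph{good}. Let $\rho$ be the least ratio $v_f/L_f$ among good files, attained at size $a^*$. Put $u_f=v_f-\rho L_f$. Good files have $u_f\ge0$, and the other files of size $a^*$ outside $x$ have $u_f\le0$. A change of placement that preserves the total size changes $u$ and $v$ by the same amount.

Take $(A,N)\in\mathcal E$ that adds at least $k$ files of size $a^*$. At least $k/2$ of them are not good. Let $\mathcal S'$ consist of $a^*$ and the sizes in $\mathcal S$ that occur at most $k/4$ times in $A$. Since $|A|\le L$, we have $|\mathcal S'|\ge G-4L/k\ge G/2$. Each size in $\mathcal S'\setminus\{a^*\}$ has at least $k/8$ good files outside $A$. Let $m=\gcd\mathcal S'\le2B/G$ and $U=4BL/G$. Then
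\[
mL\le U/2,\qquad B\le U/4,\qquad U\le kB/24 .
\]

We use the following consequence of a theorem of Erd\H{o}s and Graham \cite{erdos}. If $0<a_1<\dots<a_n$ are integers with greatest common divisor $1$, then every integer that is at least $2a_n^2/n$ is a sum of them, with repetition allowed. Apply this to $\mathcal S'/m$, noting that $2B^2/|\mathcal S'|\le U$ and that all sizes exceed $B/2$. We obtain:
\begin{itemize}
\item[$(*)$] Every multiple of $m$ in $[U,3U/2]$ is a sum of at most $3U/B\le k/8$ sizes from $\mathcal S'$.
\end{itemize}

Put $p=\lfloor kB/(12U)\rfloor\ge Gk/(96L)$. We find disjoint blocks $N_1,\dots,N_p\subseteq N$ whose sizes are multiples of $m$ in $[U,3U/2]$. Any $m$ files contain a nonempty subset whose size is divisible by $m$, and that size is at most $mL\le U/2$. We add such subsets to a block until its size reaches $U$. The blocks use total size at most $kB/8$, while $c(N)\ge c(A)-\sigma\ge kB/4$. So the unused files always have total size at least $kB/8\ge mL$, and the process can continue.

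By $(*)$, each block can be replaced in $x$ by good files of the same total size. The gap of this exchange is at most $u(N_i)$, so $u(N_i)\ge\Delta$. The union $N'$ of the blocks thus has $u(N')\ge p\Delta$.

Let $j$ be least with $ja^*\ge c(N')+U$. Then $ja^*-c(N')$ is a multiple of $m$ in $[U,3U/2]$, and $ja^*\le kB/4$, so $j\le k/2$. Represent $ja^*-c(N')$ by $(*)$ and cancel the terms equal to $a^*$. This gives $0\le j'\le j$ and a set $A'$ of good files outside $A$ with
\[
j'a^*=c(N')+c(A').
\]
Start from $(x\setminus N)\cup A$. Remove $j'$ files of $A$ that have size $a^*$ and are not good, and add $N'\cup A'$. The size is unchanged, and the value rises by at least $p\Delta$. The starting gap was at most $\kappa\Delta$ and $x$ is optimal, so $p\le\kappa$. Hence $Gk\le96L\kappa$. \hfill\IEEEQED

\subsection{Proof of Lemma \ref{lem:design}}

For a short family, choose one of the added files $f$ with probability $q_f$ proportional to $L_f^2$, and apply an exchange of $\mathcal E$ that adds it. Let $\xi_{\{f\}}=L_fD_f/q_f$ if $f$ was chosen, and $0$ otherwise. It is unbiased, and its second moment is at most $L_f^2/q_f\le\Lambda(\mathcal E)$.

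Now let the family be long, and put $W=L\ell$. The \emph{core} $\mathcal C$ consists of the $k_a$ most valuable files of size $a$ outside $x$, for each $a$. Thus $c(\mathcal C)=Z(\mathcal E)$. Let $j_a(A)$ count the files of size $a$ in $A\setminus\mathcal C$. For a random member $(A,N)$ of $\mathcal E$ with law $q$, put $q_f=\Pr\{f\in A\}$ and $\mu_a=\E[j_a(A)]$. In the manner of optimal design \cite{kiefer}, choose $q$ to maximize
\[
\sum_{f\notin\mathcal C}L_f^2\ln q_f+W\sum_{f\in\mathcal C}L_f\ln q_f+W\sum_aak_a\ln\mu_a ,
\]
omitting terms whose argument vanishes for all $q$. The weights sum to at most $\Lambda(\mathcal E)$. The derivative towards any $(A',N')\in\mathcal E$ is nonpositive, which gives
\begin{multline}\label{eq:kw}
\sum_{f\in A'\setminus\mathcal C}\frac{L_f^2}{q_f}+W\sum_{f\in A'\cap\mathcal C}\frac{L_f}{q_f}\\
+W\sum_a\frac{ak_aj_a(A')}{\mu_a}\le\Lambda(\mathcal E).
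\end{multline}

\textit{The placement.}
Draw $(A,N)$ from $q$, and set $Y_f=\mathbf 1\{f\in A\}$ for $f\in\mathcal C$. For each $a$, make $j_a(A)$ independent draws of a non-core file of size $a$, with probabilities $q_f/\mu_a$. Let $Y_f$ count the draws of $f$. Then $\E[Y_f]=q_f$ for all $f$. Cache $x\setminus N$ and all files with $Y_f\ge1$. For each draw that repeats an earlier one, also cache an unused core file of the same size. Enough exist, because $A$ has at most $k_a$ files of size $a$.

The result has the same size as $(x\setminus N)\cup A$. Its value is at least $v(x\setminus N)+\sum_fv_fY_f$, by the choice of the core. Taking expectations shows that its expected gap is at most $\delta$.

\textit{The statistic.}
Let $\xi_{A'}=\sum_{f\in A'}L_fD_fY_f/q_f$. It is observable and has mean $r(A')$. Also $0\le\xi_{A'}\le\Xi\triangleq\sum_{f\in A'}L_fY_f/q_f$. Given $A$, the variance of $\Xi$ is at most the sum of the second moments contributed by the independent draws. Hence $\E[\mathrm{Var}(\Xi\mid A)]$ is at most the first sum in (\ref{eq:kw}).

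Next, $\E[\Xi\mid A]=\sum_{f\in A'}L_f\psi_f$. Here $\psi_f=\mathbf 1\{f\in A\}/q_f$ for a core file, and $\psi_f=j_a(A)/\mu_a$ for a non-core file of size $a$. In these two cases $\E[\psi_f^2]=1/q_f$ and $\E[\psi_f^2]\le k_a/\mu_a$, respectively. By Cauchy--Schwarz and $c(A')\le W$,
\[
\E\big[(\E[\Xi\mid A])^2\big]\le W\sum_{f\in A'}L_f\E[\psi_f^2],
\]
which is at most the other two terms in (\ref{eq:kw}). So $\E[\Xi^2]\le\Lambda(\mathcal E)$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{The Instance}

Put $M=\ell(L-1)$ and $\eta=\Delta/M\le1/8$. Let $b=M$ if $\ell=L$, and $b=(\ell-1)L+1/2$ otherwise. This agrees with (\ref{eq:ell}).

There are $\ell-1$ \emph{incumbents} of size $L$, with independent Bernoulli demands of mean $M/(2(\ell-1)L)<1$. They form a placement $x^0$ with $r(x^0)=M/2$. The other files are \emph{challengers} of size $L-1$. We arrange them in $J=\lfloor(F-\ell+1)/\ell\rfloor\ge1$ groups of $\ell$ files and give the leftover files zero demand. In each slot, all files of a group share one Bernoulli demand of mean $p=1/2-\eta$, independent of everything else. Note that
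\begin{equation}\label{eq:J}
F<(J+2)\ell\le3J\ell .
\end{equation}

A placement without incumbents has at most $\ell$ files. It earns at most $M/2-\Delta$, with equality for a group. A placement with an incumbent has at most $\ell-1$ files. Unless it is $x^0$, it loses at least
\[
\frac{M}{2(\ell-1)}-\frac M{2\ell}=\frac{L-1}{2(\ell-1)}\ge\frac12 .
\]
Moreover, $c(x^0)<b$ or $b=M$. So the instance is regular with $\lambda=0$ and gap $\Delta$. If $n$ counts the slots with $X(t)\ne x^0$, then $\Reg(T)\ge\Delta\,\E[n]$.

\subsection{Change of Measure}

We follow the method of \cite{lai,garivier}. Fix a group $j$, and let $n_j$ count the slots in which one of its files is cached. Raise the mean of this group to $p'\in(1/2,1)$, and mark the new instance by primes. Mixing $x^0$ with this group, with a small positive weight, respects the budget. So $R^{*\prime}>M/2=r'(x^0)$.

Let $E=\{n\le\sqrt T\}$. Consistency and Markov's inequality give $\Pr\{E\}\to1$. Consider $Y=\sum_{t<T}(R^{*\prime}-r'(X(t)))$. On $E$ we have $Y\ge(R^{*\prime}-M/2)T-M\sqrt T$.

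On every path we have $Y\ge-\max\{0,S(T)\}$. To see this, consider the empirical mixture of the placements, whose mean size is $\bar c=b+S(T)/T$. If $\bar c\le b$, it is feasible for (\ref{eq:lp}). Otherwise, scale it by $b/\bar c$ and give the remaining weight to $\emptyset$. This makes it feasible and loses at most $\bar c-b$ in reward, since $r'\le c$.

The mean of $Y$ in the new instance is its regret. Admissibility therefore gives $\Pr'\{E\}\le T^{-1+o(1)}$. Let $\kl$ be the Bernoulli relative entropy. The chain rule and data processing yield
\begin{align*}
(h\ln T+\E[n_j])\,\kl(p,p')&\ge\Pr\{E\}\ln\frac1{\Pr'\{E\}}-\ln2\\
&\ge(1-o(1))\ln T .
\end{align*}
Let $p'\downarrow1/2$ and use
\[
\kl(p,\tfrac12)=\sum_{i\ge1}\frac{(2\eta)^{2i}}{2i(2i-1)}\le\frac{2\eta^2}{1-4\eta^2}=\frac1{h_0}.
\]
We get $\liminf_T\E[n_j]/\ln T\ge h_0-h$ for every $j$.

A placement meets at most $\min\{J,\ell\}$ groups, and $x^0$ meets none. Hence $n\ge\sum_jn_j/\min\{J,\ell\}$. By (\ref{eq:J}),
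\[
\frac J{\min\{J,\ell\}}\ge\max\Big\{1,\frac F{3\ell^2}\Big\}\ge\frac{F+\ell^2}{4\ell^2}.
\]
So $\liminf_T\Reg(T)/\ln T\ge\Delta(h_0-h)(F+\ell^2)/(4\ell^2)$. Finally, $\eta\le1/8$ gives $h_0\ge15M^2/(32\Delta^2)$, and $15/128>1/9$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:cphbl}}\label{app:cphbl}

We keep the notation of Appendix \ref{app:lower}. Now $c(x^0)=M$, and the incumbents have mean $1/2$. Placements are chosen before demands are drawn, so the successive observations of each file are i.i.d.

Consider the event that, for every $f$ and every $m\le T+H_{\max}$, the mean of the first $m$ observations of $f$ is within $\frac15\sqrt{\ln T/m}$ of $d_f$. By Hoeffding's maximal inequality, each file and each dyadic range of $m$ contribute at most $2T^{-1/25}$ to the failure probability. So the event has probability $1-o(1)$, and we work on it.

Suppose that $n<T/4$. Then $x^0$ is cached in some slot $t\ge T/2$, after at least $T/4$ observations of each incumbent. The incumbents' indices are then at most $1/2+o(1)$. Any $L$ challengers form a placement of the same size as $x^0$, so the queue term cancels when the two are compared. Hence any $L$ challengers have average index at most $1/2+o(1)$.

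A grouped challenger with at most $\ln T/\eta^2$ observations has index at least $1/2+\eta/100$ for large $T$, because $\sqrt{3/2}-1/5>1.02$. So there are fewer than $L$ such challengers. Since $h_0\le1/(2\eta^2)$, at least $(J-1)L$ challengers have each been cached in at least $\ln T/(2\eta^2)$ slots. A slot holds at most $L$ of them, so
\[
n\ge(J-1)\ln T/(2\eta^2).
\]
For large $T$ this also holds when $n\ge T/4$. As $F\ge3L$, we have $J\ge2$, and (\ref{eq:J}) gives $J-1\ge F/(4L)$. Now use $\Reg(T)\ge\Delta\,\E[n]$ and $\eta=\Delta/(L(L-1))$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Here $T$ is large, and asymptotic notation may depend on the instance.

\subsection{Storage Cost and Duration}

Fillers have size at most $b$, and other placements are cached only when $S(t)\le0$. Hence $S(t)\le M$. If $b=M$, no filler is ever needed. Otherwise the fillers of Steps 1--4 have integer sizes below $b$, so each play takes $O(1)$ slots. Since $\delta_i\ge\epsilon$, these steps last $O(\ln^2T)$ slots on every path.

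Suppose that $\hat x^-\ne\hat x^+$ in Step 5. Then $c(\hat x^-)<b<c(\hat x^+)$. So $S(t)$ enters $[-M,M]$ within $O(\ln^2T)$ slots and stays there. The numbers of slots given to the two placements thus match their mixture of mean size $b$, up to $O(\ln^2T)$. We call this the \emph{committed mixture}. If $\hat x^-=\hat x^+$, the term refers to that single placement.

\subsection{The Committed Mixture Is Optimal}

Let $\mathcal G$ be the event that the following hold in the steps that are executed:
\begin{itemize}
\item the means in Steps 2 and 4 are within $\epsilon/2$ of $d_f$;
\item each median in Step 3 is within $\delta_i/16$ of $r(A)$;
\item if $H_{\min}>0$, then $d_f\le\hat d_f+\sqrt{\ln T/(2H_{\min})}$ for all $f$.
\end{itemize}
By Chebyshev's inequality, a batch average errs by more than $\delta_i/16$ with probability at most $1/4$. Hoeffding's inequality then shows that each median fails with probability at most $1/T$, given the pilot. It also handles the other two items. Thus $\Pr\{\mathcal G^c\}=O(1/T)$.

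We claim that on $\mathcal G$ the committed mixture solves (\ref{eq:lp}). After Step 4 this holds because (\ref{eq:lp}) has finitely many basic solutions and $\epsilon\to0$.

Suppose instead that Step 4 is skipped. Then $|d_f-\hat d_f|\le2\epsilon$ on $\hat x^-\cup\hat x^+$. Let $\lambda'=0$ if $\hat\lambda=0$. Otherwise, let $\lambda'$ be the price that equates $r-\lambda'c$ at $\hat x^-$ and $\hat x^+$. Their sizes differ by at least $1$, so $|\lambda'-\hat\lambda|\le4M\epsilon$, and $\lambda'\ge0$ by Step 1.

Take an irreducible exchange $(A,N)$ at $\hat x^-$ with estimated gap $\hat g\ge\hat\Delta$. Then
\begin{equation}\label{eq:verified}
r(A)\le\hat r(A)+\hat g-6M^2\epsilon .
\end{equation}
This is clear if $A=\emptyset$. If (\ref{eq:skip}) was used, it follows from $c(A)\le L\ell$. Otherwise, Step 3 gives $r(A)\le\hat r(A)+3\hat g/8$, while $6M^2\epsilon\le\hat g/2$.

We also have $|r(N)-\hat r(N)|\le2M\epsilon$ and $|c(A)-c(N)|\le M$. By (\ref{eq:verified}), the gap of $(A,N)$ under $r-\lambda'c$ is at least $6M^2\epsilon-2M\epsilon-4M^2\epsilon\ge0$. The only other possible irreducible exchange leads to $\hat x^+$ and has gap zero. So $\hat x^-$ and $\hat x^+$ maximize $r-\lambda'c$, and weak duality proves the claim.

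Together with the previous subsection, this gives $\Reg(T)\le O(\ln^2T)$ on every instance.

\subsection{Bounding the Regret on Regular Instances}

We use (\ref{eq:identity}). The optimum is unique, so on $\mathcal G$ Step 5 uses $x^-$ and $x^+$, and $|S(T)|\le M$ if $\lambda>0$. Hence Step 5 and the term $-\lambda\E[S(T)]$ contribute $O(1)$. Step 1 contributes $O(\sqrt{\ln T})$.

Let $\mathcal P$ be the event that $|\hat d_f-d_f|\le\epsilon/2$ for all $f$. Its complement has probability $\exp(-\Omega(\ln^{1/4}T))$, so Steps 2--4 contribute $o(1)$ there. On $\mathcal P$, the vector $\hat d$ is regular with the true pair $x^\pm$. Its price and gaps are within $O(\epsilon)$ of the true ones. So the test in Step 1 passes, and Step 2 and the filler $\hat x^-$ have zero gap. On $\mathcal P\cap\mathcal G$ the accuracy tests in Steps 2 and 3 also pass, since $M\epsilon/2\le\delta_i/16$. Thus Step 4 contributes $o(1)$.

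Only the plays of Step 3 remain. Given a pilot in $\mathcal P$, Lemma \ref{lem:design} bounds the expected cost of a family $\mathcal E$ at level $i$ by
\begin{equation}\label{eq:level}
(8+o(1))\Big(\frac{1024\Lambda(\mathcal E)}{\delta_i}+\delta_i\Big)\ln T .
\end{equation}
Comparing $\hat x^+$ with $\emptyset$ shows that $\hat\lambda\le1$, so $|\hat v_f|\le L_f$. By Lemma \ref{lem:short}(b), the gaps in $\mathcal E$ are at most $3L\ell$. Hence $\delta_i\le6L\ell$, that is, $\delta_i\le36L^2\ell^2/\delta_i$. Lemma \ref{lem:few}, applied to the estimated values, gives
\[
\Lambda(\mathcal E)\le\sum_fL_f^2+2L^2\ell^2\min\{\ell,\,768(1+\ln\ell)2^i\}.
\]
Splitting the next sum at $i=\lceil\log_2\ell\rceil$ gives
\begin{multline*}
\sum_{i\ge1}2^{-i}\min\{\ell,\,768(1+\ln\ell)2^i\}\\
\le768(1+\ln\ell)\lceil\log_2\ell\rceil+1 .
\end{multline*}
Each level has at most two families, and $\delta_i=2^i\hat\Delta$ with $\hat\Delta=\Delta+O(\epsilon)$. Summing (\ref{eq:level}) proves (\ref{eq:upper}).

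Finally, let $H_{\min}\ge h\ln T$ with $h>h_1$. Then Step 1 uses no slots. Since $L\ell/\sqrt{2h}<\Delta$, condition (\ref{eq:skip}) holds on $\mathcal P$, so Step 3 is not executed there. All other contributions are $O(1)$. \hfill\IEEEQED

\end{document}
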